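# Monotone Quantile Networks Learn Their Anchor Quantile Last

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CMQNet writes a conditional quantile function as a baseline network for the median plus the integral of a positive derivative network. The integral could start at any level, so this anchor looks like a convention. We show that it determines where the errors go. First, if the baseline is wrong, the optimal fit turns all probability between the baseline and the true median into an atom, at a cost that is only cubic in the error. Second, we compute the error that overparameterized networks with $K$ grid cells accumulate while learning a small location shift. It concentrates at the median, where training the derivative network inflates it by a factor of order $K$. Third, without covariates and with a freely trained log-derivative, we analyze the nonlinear gradient flow globally. The implied density has a jump at the median exactly proportional to the displacement of the baseline. The median error is asymptotic to a nonzero multiple of $t^{-1/2}$, while every other interior quantile has error $o(t^{-1/2})$. Anchoring at the average over the sampled levels removes the atom, the jump and the slow term.

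## 1 INTRODUCTION

A common way to prevent quantile crossing is to predict one reference value and accumulate positive increments from it. CMQNet (Anonymous, 2027) takes the conditional median as the reference and gives it a network of its own. Every other quantile requires a second network and an integration, so one would expect the median to be the most accurate output.

The tables of that paper suggest otherwise. In its Tables 18, 22, 23, 24 and 27, the median is CMQNet's *worst* of 19 levels. In Table 18, the mean absolute error is $0.58$ at level $0.5$ and $0.18$ at levels $0.2$ and $0.8$. The paper attributes its central errors to sampling the training levels from $\mathrm{Beta}(0.3,0.3)$.

We ask: **what does anchoring the integral at a quantile do to that quantile?**

The mechanism we find is simple. At first, every level pushes the baseline toward the right value. The derivative network can repair every level except the anchor, and a repaired level stops pushing. The baseline is left to learn from a shrinking band of levels around the median. Table 1 summarizes the consequences.

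Table 1: Two anchors compared, with $\pi$ the distribution of training levels. The last two rows refer to the setting of Theorem 3.

| | Median anchor | Average under $\pi$ |
|---|---|---|
| Best fit around a slightly wrong baseline | an atom beside an empty interval | correct density, shifted levels |
| Density at the median during training | persistent jump | converges |
| Median error at time $t$ | $\sim c\,t^{-1/2}$, $c\ne0$ | $o(t^{-1/2})$ |

Our contributions are the following.

- We identify the optimal fit around an arbitrary baseline (Theorem 1).
- We derive a first-order formula for the error accumulated during training. It depends neither on the architecture nor on the learning rate of the derivative network (Theorem 2).
- As our main result, we prove a conservation law and the limit of $\sqrt t$ times the error at every interior level, for general anchors and without linearization (Theorem 3).
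- We show that exactly one anchor keeps the density correct under a wrong baseline (Proposition 1).

## 2 BACKGROUND

### 2.1 Quantile Regression

Let $F_x$ and $Q_x$ be the distribution and quantile functions of $Y$ given $X=x\in[0,1]^d$. The excess pinball loss of predicting $y$ at level $\tau$ (Koenker, 2005), and the excess risk of a predictor $h$, are

$$\ell_x(y,\tau)=\int_{Q_x(\tau)}^{y}\{F_x(z)-\tau\}\,dz,\qquad \mathcal E(h)=\mathbb E\int \ell_X(h(X,\tau),\tau)\,\pi(d\tau).$$

The function $\ell_x(\cdot,\tau)$ is nonnegative, convex and 1-Lipschitz. We work with population risk, so none of the effects below is caused by sampling noise.

### 2.2 Anchors and Training Dynamics

Monotone functions have been modeled as integrals of positive functions by Ramsay (1998) and Wehenkel & Louppe (2019). Among quantile networks, Padilla et al. (2022) and Li et al. (2026) anchor at the lowest level, while Shen et al. (2025) anchor at the average of the fitted quantiles. The closest discussion is by Brando et al. (2022), who implement two choices of the integration constant and compare them empirically. The guarantees of Shen et al. (2025), Li et al. (2026) and Anonymous (2027) concern exact or near minimizers of empirical risk. We know of no analysis of how the anchor affects training.

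Several of our tools are known. Clipped quantile functions arise as Wasserstein projections under a quantile constraint (Pesenti, 2022). The exponent in our cubic law also appears when distribution error is converted to uniform quantile error (Chai et al., 2026). Theorem 2 uses the tangent kernel (Jacot et al., 2018) and the decay of spline projection kernels (Ciesielski, 1966). Its mechanism resembles gradient starvation (Pezeshki et al., 2021).

Amid & Warmuth (2020) show that gradient flow through an exponential is mirror descent for the Burg entropy. In our setting this gives $\mathcal E=O(1/t)$, and hence $O(t^{-1/3})$ for an interior quantile. Sharper upper bounds for related flows are known under source conditions (Jin & Wang, 2022). We adapt approximate source conditions (Hofmann, 2006) to the pinball risk and then use the rescaling method of Kamin & Vázquez (1988). This gives the exact orders $t^{-3/2}$ and $t^{-1/2}$, together with a limit at each level.

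## 3 METHODOLOGY AND RESULTS

### 3.1 Problem Formulation

An *anchor* is a probability measure $\nu$ on the levels. A baseline $b$ and a log-derivative $\varphi$ define

$$h(x,\tau)=b(x)+\int\Big(\int_\sigma^\tau e^{\varphi(x,u)}\,du\Big)\nu(d\sigma). \tag{1}$$

Equivalently, $\partial_\tau h=e^\varphi$ and $\int h\,d\nu=b$. The implied density at level $\tau$ is $e^{-\varphi(x,\tau)}$.

CMQNet is the case $\nu=\delta_{1/2}$. Its fixed-grid version has knots $q_j=j/K$, with $K$ even, and replaces $\varphi$ on each cell by its midpoint value. Then $h(x,\cdot)$ is a linear spline. All proofs are in Appendix A.

### 3.2 The Fit Around a Wrong Baseline

**Assumption 1.** $\mathbb E|Y|<\infty$. Each $F_x$ is continuous, and strictly increasing on $\{0<F_x<1\}$. The law $\pi$ has a density $w>0$ on $(0,1)$.

Fix a bounded measurable baseline $b$. Let $I_x$ be the interval with endpoints $1/2$ and $F_x(b(x))$, and set

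$$h^b(x,\tau)=\begin{cases}b(x),&\tau\in I_x,\\ Q_x(\tau),&\tau\notin I_x.\end{cases}$$

The corresponding distribution moves all the mass between the median $m(x)$ and $b(x)$ to the point $b(x)$.

**Theorem 1 (A wrong baseline creates an atom).** *Let Assumption 1 hold and $\nu=\delta_{1/2}$.*

*(a) The infimum of $\mathcal E(h)$ over ReLU networks $\varphi$ of all sizes is $\mathcal E(h^b)$. Every minimizing sequence converges to $h^b$ in $P_X\otimes\pi$-measure.*

*(b) Suppose $F_x$ has a density $f_x$ continuous at $m(x)$, and $w$ is continuous at $1/2$. As $b(x)\to m(x)$,*

$$\int\ell_x(h^b(x,\tau),\tau)\,\pi(d\tau)=\Big\{\tfrac16 w(\tfrac12)f_x(m(x))^2+o(1)\Big\}\,|b(x)-m(x)|^3 .$$

*(c) Every minimizer of the conditional risk over nondecreasing linear splines with $h(x,1/2)=b(x)$ equals $b(x)$ on an interval of levels of length at least $|F_x(b(x))-1/2|-2/K$.*

A flexible derivative network therefore removes the quadratic penalty on baseline errors. Given the baseline, the atom in (a) is the same for every $\pi$ allowed by Assumption 1.

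### 3.3 Training a Fixed-Grid Network

A location shift should be easy to learn, since only the baseline has to change. We compute what happens when both networks are trained.

**Assumption 2.** Assumption 1 holds, and $X$ takes values $x_1,\dots,x_n$ with probabilities $P_i>0$. The two networks of a fixed-grid CMQNet have separate parameters $\theta=(\theta_B,\theta_D)$, and $\theta^\circ$ is a stationary point of the risk, with fit $h^\circ$. The maps from $\theta_B$ to the $n$ baseline values, and from $\theta_D$ to the $nK$ cell slopes, are $C^2$ near $\theta^\circ$ and have surjective Jacobians there. Each $F_{x_i}$ has a positive Lipschitz density near the range of $h^\circ(x_i,\cdot)$.

Let $\Theta_B$ be the Gram matrix of the gradients $\nabla_{\theta_B}b(x_i)$ at $\theta^\circ$. Put $\omega_i(\tau)=w(\tau)f_{x_i}(h^\circ(x_i,\tau))$. Let $\kappa_i$ be the linear spline such that

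$$\int_0^1\kappa_i\,v\,\omega_i\,d\tau=v(1/2)\quad\text{for every linear spline }v. \tag{2}$$

Now replace $Y$ by $Y-\delta u(X)$. Resume gradient flow from $\theta^\circ$, with rates $\eta_B>0$ for the baseline and $\eta_D$ for the derivative network. The error relative to the new optimum is $r_t=h_t-(h^\circ-\delta u)$.

**Theorem 2 (Accumulated error).** *Let Assumption 2 hold, and set $a_i=(\Theta_B^{-1}u)_i/(\eta_BP_i)$. For small $|\delta|$, $r_t\to0$. With everything else fixed, as $\delta\to0$,*

$$\int_0^\infty r_t(x_i,\tau)\,dt=O(\delta^2)+\delta a_i\times\begin{cases}\kappa_i(\tau),&\eta_D>0,\\[2pt] 1\big/\int_0^1\omega_i,&\eta_D=0.\end{cases} \tag{3}$$

*If $\bar\omega_i$ is the supremum of $\omega_i$ on the two central cells, then*

$$\kappa_i(1/2)\ge \frac{3K}{2\bar\omega_i}.$$

*If $\sup\omega_i\le\gamma\inf\omega_i$ on a cell, then $|\kappa_i|$ at its outer knot is at most $\gamma/2$ times its value at the knot nearer to $1/2$.*

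Where $\omega_i$ varies slowly, the accumulated error decays geometrically away from the median. For constant $\omega_i$, training the derivative network multiplies the leading term at the median by

$$\sqrt3\,K\coth(K\vartheta/2),\qquad \cosh\vartheta=2. \tag{4}$$

This is about $28$ at CMQNet's default $K=16$.

### 3.4 The Full Training Path

We now remove the grid and the assumption that the initial error is small. We train $\varphi$ as a free function, which is the continuous analogue of giving each cell its own parameter.

**Assumption 3.** There are no covariates, and the levels range over $\mathcal T=[\alpha,\beta]$, where $0<\alpha<1/2<\beta<1$.

- The law $\pi$ has a continuous positive density $w$ on $\mathcal T$.
- $\mathbb E|Y|<\infty$, and $Y$ has a bounded density $f$ that is positive and Lipschitz near $[Q(\alpha),Q(\beta)]$.
- The anchor $\nu$ consists of finitely many atoms in $(\alpha,\beta)$ and a part with bounded density $\nu'$.
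- The initial function $\varphi_0$ is Lipschitz.

For $\eta_B,\eta_D>0$, consider

$$\dot b_t=-\eta_B\,\partial_b\mathcal E,\qquad \dot\varphi_t=-\eta_D\nabla_\varphi\mathcal E, \tag{5}$$

where $\nabla_\varphi$ is the $L^2(\mathcal T,d\tau)$ gradient. Write $p_t=e^{-\varphi_t}$ and $p^*=f\circ Q$ for the fitted and true densities at each level. Set

$$b^*=\int Q\,d\nu,\qquad J=\frac{\eta_D}{\eta_B}(b_0-b^*).$$

**Theorem 3 (The anchor is learned last).** *There is a universal function $\Gamma:\mathbb R\to\mathbb R$, with*

$$\Gamma(0)=0,\qquad \frac{\Gamma(j)}{j}\ge\frac1{4\sqrt{1+|j|/2}}\quad(j\ne0), \tag{6}$$

*such that, under Assumption 3, the flow (5) exists for all time and satisfies the following.*

*(a) For all $t\ge0$ and $\tau\in(\alpha,\beta)$,*

$$p_t(\tau+)-p_t(\tau-)=\frac{\eta_D}{\eta_B}(b_0-b_t)\,\nu(\{\tau\}).$$

*(b) $\mathcal E(h_t)=O(t^{-3/2})$ and $\sup_{\mathcal T}|h_t-Q|=O(t^{-1/2})$. Both orders are exact if $\nu$ has an atom and $J\ne0$.*

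*(c) For every $\tau\in(\alpha,\beta)$,*

$$\lim_{t\to\infty}\sqrt t\,\{h_t(\tau)-Q(\tau)\}=\frac{\Gamma\big(J\nu(\{\tau\})/p^*(\tau)\big)}{\sqrt{\eta_D\,w(\tau)\,p^*(\tau)}}. \tag{7}$$

*If $\nu(\{\tau\})=0$, then also $p_t(\tau)\to p^*(\tau)$.*

For the median anchor, the limit (7) is nonzero at $\tau=1/2$ unless the baseline starts exactly at the true median. It is zero at every other interior level. The density jump tends to $J$, so the density does not converge uniformly even though the quantiles do. Changing $\pi$ only rescales the limit by $w(1/2)^{-1/2}$. By (6), the limit also stays away from zero as $\eta_D\to\infty$.

### 3.5 Choice of the Anchor

By Theorem 3, any anchor with a bounded density removes the jump and the slow interior term. One such anchor is distinguished.

**Proposition 1.** *Let Assumption 3 hold. If $\nu=\pi$ and $b$ is close to $b^*$, the unique minimizer with baseline $b$ is $h(\tau)=Q(\tau+\lambda)$ for some $\lambda$. Its density is correct on its range: $1/h'=f\circ h$. Conversely, suppose a minimizer with continuous $\varphi$ has this property for some baseline $b\ne b^*$. Then $\nu=\pi$.*

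The choice $\nu=\pi$ is the continuous version of the centering used by Shen et al. (2025). It has a cost: a baseline error now shifts every level by $\lambda$, whereas a point anchor confines the error to nearby levels.

## 4 COMPARISON WITH REPORTED EXPERIMENTS

We ran no new experiments, but Theorem 1 can be compared with the numbers of Anonymous (2027). Their Angle model has $X$ uniform on $[0,1]$ and

$$Q_x(\tau)=4(1-|x-0.5|)+|\sin\pi x|\,F^{-1}(\tau).$$

If the baseline lies below the median, the mean absolute error of $h^b$ at $\tau<1/2$ is $\mathbb E\{Q_X(\tau)-b(X)\}_+$. Its increase between two such levels is at most $\mathbb E|\sin\pi X|\approx0.637$ times the increase of $F^{-1}$. Equality holds when both levels lie in the atom for almost every $x$. This ceiling has no fitted parameters.

Table 2: Increase in mean absolute error between consecutive levels. Reported values are computed from Tables 23 and 27 of Anonymous (2027).

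| Levels | .20–.25 | .25–.30 | .30–.35 | .35–.40 | .40–.45 |
|---|---|---|---|---|---|
| Normal noise, atom | .106 | .096 | .089 | .084 | .081 |
| Normal noise, reported | .102 | .093 | .086 | .082 | .079 |
| Exponential noise, atom | .041 | .044 | .047 | .051 | .055 |
| Exponential noise, reported | .034 | .038 | .042 | .046 | .051 |

The theorem also predicts a sharp drop on the other side of the median. With normal noise, the reported error falls from $0.84$ at level $0.5$ to $0.09$ at level $0.65$. These numbers are consistent with a fit that is nearly flat over at least a quarter of all levels. Confirming this would require the fitted networks.

## 5 CONCLUSION

Anchoring at a single quantile concentrates both approximation error and training error at that quantile, and it distorts the implied density there. Our results have different scopes. Theorem 2 allows covariates and general architectures, but it is first order in the shift. Theorem 3 is global, but it concerns a free log-derivative on an interior interval, and we do not claim the exponent $1/2$ for multilayer perceptrons. Finite samples and adaptive optimizers remain open.

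## 6 APPENDIX A: THEORETICAL ANALYSIS

Positive constants $c,C$ may change from line to line. They may depend on the problem and the learning rates, but not on time.

### 6.1 Proof of Theorem 1

(a) A CMQNet satisfies $h\le b$ for $\tau<1/2$ and $h\ge b$ for $\tau>1/2$. On the relevant half-line, $h^b(x,\tau)$ is the unique minimizer of the convex function $\ell_x(\cdot,\tau)$. Hence $\mathcal E(h)-\mathcal E(h^b)$ has a nonnegative integrand. If this difference tends to zero, every subsequence has a further subsequence along which the integrand tends to zero almost everywhere. Along it, $h\to h^b$ almost everywhere.

It remains to approach $\mathcal E(h^b)$, which we do in three steps.

First, clip $h^b$ to $[b-R,b+R]$ and let $R\to\infty$. The clipped value lies between $h^b$ and $b$, so its loss is at most $\ell_x(b(x),\tau)\le\mathbb E(|Y-b(X)|\mid X=x)$. The risks converge by dominated convergence.

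Second, for fixed $R$, interpolate linearly on the grid and let $K\to\infty$. The interpolants are bounded and converge for almost every $\tau$, so the risks converge again.

Third, each interpolant has a bounded measurable slope $\psi\ge0$. Approximate $\psi$ in $L^1(P_X\otimes d\tau)$ by strictly positive continuous functions, and their logarithms uniformly by ReLU networks $\varphi$. The risk changes by at most $\mathbb E\int_0^1|e^\varphi-\psi|\,d\tau$.

(b) Drop $x$ and take $b>m$; the other case is symmetric. By Fubini's theorem, the conditional risk is

$$\int_m^b\int_{1/2}^{F(y)}\{F(y)-\tau\}\,w(\tau)\,d\tau\,dy .$$

The inner integral is $\{\frac12w(\frac12)f(m)^2+o(1)\}(y-m)^2$, which gives the claim.

(c) By symmetry, assume $F(b)>1/2$. If no knot value exceeds $b$, we are done. Otherwise, let $q_j$ be the first knot whose value does. Lowering this value slightly is feasible. The derivative of the risk with respect to it is $\int\{F(h)-\tau\}B_j\,d\pi$, where $B_j$ is the hat function at $q_j$. This derivative is positive if $q_j+1/K\le F(b)$. Optimality therefore gives $q_{j-1}>F(b)-2/K$, and $h=b$ on $[1/2,q_{j-1}]$. $\square$

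### 6.2 Proof of Theorem 2

Identify a fit with its vector $y\in\mathbb R^n\otimes\mathbb R^{K+1}$ of knot values, and let $\mathcal L(y)$ be the unshifted risk. The knot values are an invertible linear function of the baseline values and slopes. Hence $\theta\mapsto y$ has a surjective Jacobian at $\theta^\circ$, and $\nabla\mathcal L(y^\circ)=0$. Since the densities are Lipschitz,

$$\nabla\mathcal L(y^\circ+r)=Hr+O(|r|^2).$$

Here $H$ is positive definite and block diagonal, with blocks $P_i\big(\int B_jB_k\,\omega_i\big)_{jk}$.

Let $\eta_D>0$. The flow reads $\dot r=-\Theta(\theta)\nabla\mathcal L(y^\circ+r)$, with $r_0=\delta u\otimes\mathbf 1$ and

$$\Theta=\eta_B(\partial_{\theta_B}y)(\partial_{\theta_B}y)^\top+\eta_D(\partial_{\theta_D}y)(\partial_{\theta_D}y)^\top.$$

On a small ball around $\theta^\circ$, $\Theta$ is Lipschitz and uniformly positive definite. For small $r$, both $\mathcal L(y^\circ+r)-\mathcal L(y^\circ)$ and $|\nabla\mathcal L(y^\circ+r)|^2$ are comparable to $|r|^2$. So, while the path stays in the ball,

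$$|r_t|+|\dot\theta_t|\le C|\delta|e^{-ct}.$$

For small $\delta$ it never leaves, and $|\theta_t-\theta^\circ|\le C|\delta|$. Integrating the flow gives

$$\delta u\otimes\mathbf 1=\Theta(\theta^\circ)H\int_0^\infty r_t\,dt+O(\delta^2).$$

Let $\mathbf e$ be the coordinate vector of the median knot. The value at that knot does not depend on $\theta_D$, while the baseline moves all knots equally. Therefore

$$\Theta(\theta^\circ)(z\otimes\mathbf e)=\eta_B(\Theta_Bz)\otimes\mathbf 1\qquad(z\in\mathbb R^n).$$

It follows that $H\int_0^\infty r_t\,dt=\delta\eta_B^{-1}(\Theta_B^{-1}u)\otimes\mathbf e+O(\delta^2)$. By (2), this is the first case of (3).

If $\eta_D=0$, then $r_t$ is constant in $\tau$. The same argument in $\mathbb R^n$, with kernel $\eta_B\Theta_B$ and Hessian $\operatorname{diag}(P_i\int\omega_i)$, gives the second case.

Now drop $i$. By (2) and Cauchy–Schwarz,

$$\kappa(1/2)=\int\kappa^2\omega\ge\frac{(\int\kappa B_{K/2}\,\omega)^2}{\int B_{K/2}^2\,\omega}\ge\frac{3K}{2\bar\omega}.$$

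For $j<K/2$, test (2) with the spline that agrees with $\kappa$ at $q_0,\dots,q_j$ and vanishes at the other knots:

$$0=\int_0^{q_j}\kappa^2\omega+\kappa(q_j)^2\int_{q_j}^{q_{j+1}}B_j^2\omega+\kappa(q_j)\kappa(q_{j+1})\int_{q_j}^{q_{j+1}}B_jB_{j+1}\omega .$$

Without the weight, the last two integrals are $1/(3K)$ and $1/(6K)$. Thus $|\kappa(q_j)|\le(\gamma/2)|\kappa(q_{j+1})|$. The right half is symmetric.

Finally, let $\omega$ be constant. The equations (2) at the noncentral knots give $\kappa(q_j)=\kappa(q_{K-j})\propto(-1)^j\cosh(j\vartheta)$ for $j\le K/2$. The central equation becomes $2\sqrt3\tanh(K\vartheta/2)\,\omega\,\kappa(1/2)=6K$, which is (4). $\square$

### 6.3 Proof of Theorem 3

We first derive the conservation law, then the sharp upper bounds, and finally the limit near each level.

#### 6.3.1 Setup and Conservation Law

Let $\mathcal S$ consist of $\alpha$, $\beta$ and the atoms of $\nu$. A *piece* is a closed interval between consecutive points of $\mathcal S$. Functions take their one-sided values at the ends of a piece. Write $\|\cdot\|$ for the $L^2(d\tau)$ norm, and set

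$$r_t=h_t-Q,\qquad g_t(\tau)=F(h_t(\tau))-\tau,\qquad A_t=\int_0^tg_s\,ds,\qquad \mathcal E_t=\mathcal E(h_t).$$

Assumption 3 and convexity give the pointwise bounds

$$|g_t|\le C|r_t|,\qquad g_tr_t\ge\ell(h_t,\tau)\ge c\min(r_t^2,|r_t|). \tag{8}$$

For a bounded function $z$, define

$$G_z(\sigma)=\int_\sigma^\beta z\,d\pi-\nu((\sigma,\beta])\int z\,d\pi .$$

It vanishes at $\alpha$ and $\beta$, and $dG_z=-z\,d\pi+(\int z\,d\pi)\,d\nu$. For absolutely continuous $v$, integration by parts gives

$$\int zv\,d\pi=\int z\,d\pi\int v\,d\nu+\int G_zv'\,d\tau. \tag{9}$$

The first variation of $\mathcal E$ in direction $v$ is $\int gv\,d\pi$. By (9), $\partial_b\mathcal E=\int g\,d\pi$ and $\nabla_\varphi\mathcal E=e^\varphi G_g$. So (5) becomes

$$\dot b_t=-\eta_B\int g_t\,d\pi,\qquad \dot p_t=\eta_DG_{g_t}.$$

Thus $(b_t,p_t)=(b[A_t],p[A_t])$, where

$$b[z]=b_0-\eta_B\int z\,d\pi,\qquad p[z]=p_0+\eta_DG_z.$$

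In particular, $p_t=p_0$ at $\alpha$ and $\beta$, and

$$d(p_t-p_0)=-\eta_DA_t\,d\pi+\frac{\eta_D}{\eta_B}(b_0-b_t)\,d\nu. \tag{10}$$

Comparing atoms in (10) proves part (a).

**Lemma 1.** *The flow exists for all $t\ge0$.*

*Proof.* The vector field for $(b,p)$ is locally Lipschitz in the supremum norm, on functions $p$ that are continuous and positive on each piece. Hence a unique local solution exists, and $\mathcal E_t$ is nonincreasing along it.

Suppose it stops at a finite time. Since $|g_t|\le1$, the pair $(b_t,p_t)$ converges uniformly. By (10), the limit of $p_t$ is Lipschitz on each piece. It must vanish somewhere, and it cannot do so at $\alpha$ or $\beta$. Its reciprocal is then nonintegrable on some $[\sigma,\sigma']\subset(\alpha,\beta)$. By Fatou's lemma, $h_t(\sigma')-h_t(\sigma)\to\infty$. Monotonicity of $h_t$ and (8) force $\mathcal E_t\to\infty$, a contradiction. $\square$

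#### 6.3.2 Sharp Upper Bounds

Let $\Lambda(u)=u-1-\log u$. On the set where $\inf p[z]>0$, define the convex functional

$$\Phi(z)=\frac{(b[z]-b^*)^2}{2\eta_B}+\frac1{\eta_D}\int\Lambda\Big(\frac{p[z]}{p^*}\Big)d\tau,$$

and put $D_t=\Phi(A_t)$. We have $\int r_t\,d\nu=b_t-b^*$ and $r_t'=1/p_t-1/p^*$. By (9), the derivative of $\Phi$ at $A_t$ in direction $z$ is therefore $-\int zr_t\,d\pi$. This yields

$$\dot D_t=-\int g_tr_t\,d\pi,\qquad \int(A_t-z)r_t\,d\pi\le\Phi(z)-D_t. \tag{11}$$

So $D_t$ is nonincreasing and $b_t$ is bounded. By (8) and the monotonicity of $\mathcal E_t$,

$$\mathcal E_t\le D_0/t,\qquad \mathcal E_{2t}\le D_t/t,\qquad \int_0^\infty\|g_t\|^2dt<\infty. \tag{12}$$

The last bound and Cauchy–Schwarz give $\|A_t\|^2=o(t)$.

**Lemma 2.** *If $0<\delta\le c/(1+\|A_t\|^2)$, then*

$$\min(\|r_t\|_\infty,1)\le C\big(\delta+\sqrt{\mathcal E_t/\delta}\big).$$

*In particular, $\|r_t\|_\infty\to0$.*

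*Proof.* Let $\sigma\in[\alpha+\delta,\beta-\delta]$. Since $h_t$ increases and $Q$ is Lipschitz, $|r_t|\ge|r_t(\sigma)|-C\delta$ on an adjacent interval of length $\delta$. By (8), the claimed bound holds at $\sigma$.

For small $c$, the two end strips of length $\delta$ contain no atom. On them,

$$|p_t-p_0|=\eta_D|G_{A_t}|\le C\sqrt\delta\,\|A_t\|\le\tfrac12\min p_0.$$

Hence $|r_t'|\le C$ there, and the bound extends to all of $\mathcal T$. For the last claim, take $\delta=c/(1+\|A_t\|^2+\sqrt t)$ and use (12). $\square$

**Lemma 3.** *For all $t>0$, we have $c\le p_t\le C$ and*

$$\mathcal E_t+\|r_t\|^2\le Ct^{-3/2},\qquad \|r_t\|_\infty+\|p_t-p^*\|^2\le Ct^{-1/2}.$$

*Proof.* It suffices to treat large $t$.

*Step 1: a comparison state.* For small $\varepsilon$, choose a function $\tilde p$ such that:

- $\tilde p=p^*$ at distance at least $\varepsilon$ from $\mathcal S$;
- $\tilde p=p_0$ at $\alpha$ and $\beta$, and $\tilde p$ jumps by $J\nu(\{\tau\})$ at each atom $\tau$;
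- $c\le\tilde p\le C$, and $\tilde p$ is $C/\varepsilon$-Lipschitz on each piece, with constants independent of $\varepsilon$.

To construct it, interpolate linearly near the endpoints, and add a positive one-sided ramp on the appropriate side of each atom.

Define $z$ almost everywhere by $\eta_Dzw=(p_0-\tilde p)'+J\nu'$. Then $d(\tilde p-p_0)=-\eta_Dz\,d\pi+J\,d\nu$. Integrating over $\mathcal T$ gives $\eta_D\int z\,d\pi=J$. Hence $b[z]=b^*$ and $p[z]=\tilde p$, so

$$\Phi(z)\le C\varepsilon,\qquad\|z\|^2\le C/\varepsilon .$$

*Step 2: an energy estimate.* Let $\|v\|_*^2=\int v^2/p^*\,d\pi$, an equivalent norm, and put $k_t=g_t-p^*r_t$. By (11),

$$\frac12\frac d{dt}\|A_t-z\|_*^2\le\Phi(z)-D_t+\|A_t-z\|_*\|k_t\|_* .$$

Set

$$Z(t)=\int_0^t\|k_s\|_*\,ds,\qquad W=\sup_{s\le t}\|A_s-z\|_*,\qquad M=\tfrac12\|z\|_*^2+t\Phi(z).$$

Integration shows that both $W^2/2$ and $tD_t$ are at most $M+WZ(t)$. In particular, $W\le\sqrt{2M}+2Z(t)$. Taking $\varepsilon=t^{-1/2}$ gives

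$$tD_t\le C\{\sqrt t+Z(t)^2\}. \tag{13}$$

*Step 3: absorbing the nonlinearity.* Let $N(t)=\int_0^t\|r_s\|\,ds$. By Lemma 2 and the Lipschitz property of $f$, we have $|k_t|\le Cr_t^2$ for large $t$. Since $\|r_t\|_\infty\to0$, for every $\gamma>0$ there is $C_\gamma$ with $Z(t)\le C_\gamma+\gamma N(t)$. For large $t$, (8), (11) and (13) give

$$N(2t)-N(t)\le\Big(t\int_t^{2t}\|r_s\|^2ds\Big)^{1/2}\le C\sqrt{tD_t}\le Ct^{1/4}+CZ(t).$$

Choosing $\gamma$ small yields $N(2t)\le1.1\,N(t)+C't^{1/4}$. Since $1.1<2^{1/4}$, iteration gives $N(t)\le Ct^{1/4}$.

It follows that $Z(t)+\|A_t\|\le Ct^{1/4}$. Then (13) gives $D_t\le Ct^{-1/2}$, and (12) gives $\mathcal E_t\le Ct^{-3/2}$. Lemma 2 with $\delta=ct^{-1/2}$ bounds $\|r_t\|_\infty$, and (8) bounds $\|r_t\|$.

*Step 4: the density.* We now have $\|A_t\|_\infty\le C\sqrt t$. By (10), $p_t$ is $C\sqrt t$-Lipschitz on each piece. Any point $\sigma$ of a piece is an endpoint of an interval $I$ in that piece with $|I|=t^{-1/2}$.

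Since $D_t\le C|I|$, the function $p_t$ is at most $C$ somewhere on $I$. Hence $p_t(\sigma)\le C$. In the other direction,

$$\frac1{C\sqrt t}\log\Big(1+\frac{C}{p_t(\sigma)}\Big)\le\int_I\frac{d\tau}{p_t}\le2\|r_t\|_\infty+\int_IQ'\le\frac{C'}{\sqrt t},$$

so $p_t(\sigma)\ge c$. On this range, $\Lambda(p_t/p^*)\ge c(p_t-p^*)^2$. Thus $\|p_t-p^*\|^2\le CD_t$. $\square$

#### 6.3.3 The Limit Problem

For $j\in\mathbb R$, consider functions $V(s,\xi)$ and $R(s,\xi)$ on $(0,\infty)\times\mathbb R$. We require $R$ to be continuous, and $V$ to be continuous up to each side of $\xi=0$. With $a(s,\xi)=\int_0^sR(s',\xi)\,ds'$, the equations are

$$\partial_\xi R=-\frac V{1+V},\quad\partial_\xi V=-a\quad(\xi\ne0),\qquad V(s,0+)-V(s,0-)=j. \tag{14}$$

A *solution* must also satisfy, for some constants,

$$c\le1+V\le C,\qquad |R(s,\xi)|+\|V(s)\|^2\le Cs^{-1/2},\qquad\|R(s)\|^2\le Cs^{-3/2}. \tag{15}$$

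Norms are now in $L^2(d\xi)$.

**Lemma 4.** *There is at most one solution. If it exists, $\Gamma(j):=R(1,0)$ satisfies (6).*

*Proof.* By (15), $s\mapsto a(s)$ is absolutely continuous in $L^2$ and starts at zero. Let $(\tilde V,\tilde R)$ be a second solution. The jumps cancel, so both $V-\tilde V$ and $R-\tilde R$ lie in $H^1(\mathbb R)$. Integration by parts gives

$$\frac12\frac d{ds}\|a-\tilde a\|^2=\int(V-\tilde V)\,\partial_\xi(R-\tilde R)=-\int\frac{(V-\tilde V)^2}{(1+V)(1+\tilde V)}\le0 .$$

Hence $a=\tilde a$, and then $R=\tilde R$ and $V=\tilde V$. For $j=0$, the solution is zero.

For $\zeta>0$, the pair $\big(V(\zeta^2s,\xi/\zeta),\ \zeta R(\zeta^2s,\xi/\zeta)\big)$ is also a solution. By uniqueness,

$$R(s,\xi)=s^{-1/2}R(1,\sqrt s\,\xi),\qquad a(s,\xi)=s^{1/2}a(1,\sqrt s\,\xi).$$

Therefore $\frac12\|a(1)\|^2=\int_0^1\langle a(s),R(s)\rangle\,ds=2\langle a(1),R(1)\rangle$. At $s=1$, integration by parts on each half-line also gives

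$$\langle a,R\rangle=j\,\Gamma(j)-\int\frac{V^2}{1+V}.$$

Combining the two identities,

$$j\,\Gamma(j)=\int_{\xi\ne0}\Big\{\frac{(\partial_\xi V)^2}4+\frac{V^2}{1+V}\Big\}\ge\int_{\xi\ne0}\frac{|V|\,|\partial_\xi V|}{\sqrt{1+|V|}} .$$

Let $\Psi(v)=\int_0^{|v|}u(1+u)^{-1/2}du$, which is even and convex. Since $V$ vanishes at $\pm\infty$, the last integral is at least

$$\Psi(V(1,0+))+\Psi(V(1,0-))\ge2\Psi(j/2)\ge\frac{j^2}{4\sqrt{1+|j|/2}}.\qquad\square$$

#### 6.3.4 Convergence to the Limit

Fix $\tau\in(\alpha,\beta)$. For large $\lambda$, set $\varepsilon^2=p^*(\tau)/\{\eta_Dw(\tau)\lambda\}$ and

$$V_\lambda(s,\xi)=\frac{(p_{\lambda s}-p^*)(\tau+\varepsilon\xi)}{p^*(\tau)},\qquad R_\lambda(s,\xi)=\frac{p^*(\tau)}{\varepsilon}\,r_{\lambda s}(\tau+\varepsilon\xi).$$

We restrict to $|\xi|\le c/\varepsilon$, with $c$ small enough to exclude all points of $\mathcal S$ other than $\tau$. Put $\gamma_\lambda(\xi)=p^*(\tau+\varepsilon\xi)/p^*(\tau)$, which tends to 1 locally uniformly. By Lemma 3, the bounds (15) hold uniformly in $\lambda$, with $\gamma_\lambda+V_\lambda$ in place of $1+V$.

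From $r_t'=1/p_t-1/p^*$ and (10), for almost every $\xi$,

$$\partial_\xi R_\lambda=\frac1{\gamma_\lambda+V_\lambda}-\frac1{\gamma_\lambda},\qquad \partial_\xi V_\lambda=-\int_0^s\mu_\lambda R_\lambda\,ds'+O(\varepsilon). \tag{16}$$

Here $\mu_\lambda(s',\xi)=w(\sigma)\bar f/\{w(\tau)p^*(\tau)\}$, where $\sigma=\tau+\varepsilon\xi$ and $\bar f$ is the average of $f$ between $Q(\sigma)$ and $h_{\lambda s'}(\sigma)$. Thus $\mu_\lambda$ is uniformly bounded and tends to 1 pointwise. Since $|b_t-b^*|\le\|r_t\|_\infty\to0$, part (a) shows that the jump of $V_\lambda$ at zero tends to

$$j=J\nu(\{\tau\})/p^*(\tau).$$

We next prove compactness. Let $s,s'$ range over a compact subset of $(0,\infty)$. By (16), both functions are uniformly Lipschitz in $\xi$ on each side of zero. For the time variable, we use the elementary inequality

$$|U(\xi)|\le L\sup_I|U'|+L^{-1/2}\|U\|_{L^2(I)},$$

valid for an interval $I$ of length $L$ with endpoint $\xi$.

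Apply it to $U=V_\lambda(s,\cdot)-V_\lambda(s',\cdot)$, with $I$ pointing away from zero. We have $\|U\|\le C$ and $|U'|\le C(|s-s'|+\varepsilon)$. Choosing $L$ large first shows that $U$ is uniformly small on bounded sets, once $|s-s'|$ is small and $\lambda$ is large. The same argument then applies to $R_\lambda(s,\cdot)-R_\lambda(s',\cdot)$, whose derivative is bounded by $C|U|$.

By the Arzelà–Ascoli theorem, every sequence $\lambda\to\infty$ has a subsequence along which $(V_\lambda,R_\lambda)$ converges locally uniformly, up to each side of $\xi=0$. The limit satisfies (15) by Fatou's lemma. It satisfies (14) by dominated convergence in the integrated form of (16), using $|R_\lambda|\le Cs^{-1/2}$. By Lemma 4, the whole family converges. Every real $j$ arises from the median anchor with a suitable $b_0$, so $\Gamma$ is defined on all of $\mathbb R$.

The convergence $R_\lambda(1,0)\to\Gamma(j)$ is exactly (7). If $\nu(\{\tau\})=0$, then $j=0$, and $V_\lambda(1,0)\to0$ gives $p_t(\tau)\to p^*(\tau)$. This proves (c).

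Lemma 3 gives the upper bounds in (b). If $j\ne0$, then $R(1,\cdot)$ is bounded away from zero near the origin. Hence, for large $t$, $|r_t|\ge ct^{-1/2}$ on an interval of length $ct^{-1/2}$. By (8), $\mathcal E_t\ge ct^{-3/2}$, so both orders are exact. $\square$

### 6.4 Proof of Proposition 1

Let $\nu=\pi$. The map $\lambda\mapsto\int Q(\tau+\lambda)\,\pi(d\tau)$ is continuous and strictly increasing near zero. It therefore takes every value $b$ close to $b^*$. For small $\lambda$, $Q(\tau+\lambda)$ uniquely minimizes $y\mapsto\ell(y,\tau)-\lambda y$. Integrating against $\pi$ shows that it uniquely minimizes $\mathcal E$ subject to $\int h\,d\pi=b$. Differentiating $F(h(\tau))=\tau+\lambda$ gives $1/h'=f\circ h$.

Conversely, $1/h'=f\circ h$ implies that $F(h(\tau))-\tau$ is a constant $\lambda$. This constant is nonzero because $b\ne b^*$. For any $v\in C^1(\mathcal T)$, small perturbations of $h$ along $v-\int v\,d\nu$ preserve both the baseline and the positivity of the derivative. Optimality gives

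$$\lambda\Big(\int v\,d\pi-\int v\,d\nu\Big)=0.$$

Since $v$ is arbitrary, $\nu=\pi$. $\square$
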